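\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Yb}{\overline{Y}}

\title{On the H\"older Regularity of Optimal Transport Maps for PDE-Induced Measures: A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for one-step generative models depend on the regularity of the transport map being learned. Lin, Wang, Xin and Zhang showed that the measures induced by linear elliptic, parabolic and Fokker--Planck equations on convex domains are doubling, and that the optimal map from a uniform source onto such a measure is H\"older continuous up to the boundary. Their proof rests on the boundary regularity theory of Caffarelli and Jhaveri--Savin. We give a short proof that needs nothing from optimal transport beyond Brenier's theorem. The main step applies the pigeonhole principle to translates of a single convex set. It yields the exponent $4^{-2d-3}$, which depends on the dimension $d$ alone.
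\end{abstract}

\section{Introduction}

One-step generative models such as DeepParticle \cite{WXZ} represent the normalized solution of a PDE as the image of a reference measure under a neural network. Approximation rates for the network are available once some exact transport map is known to be H\"older continuous. The main theorem of Lin, Wang, Xin and Zhang \cite[Theorem~3.1]{LWXZ} supplies this regularity for the optimal map. It covers densities that vanish on the boundary, as solutions of homogeneous Dirichlet problems do.

The proof in \cite{LWXZ} checks that the target is doubling and then quotes a theorem of Jhaveri and Savin \cite[Theorem~1.1]{JS}, where most of the difficulty lies. That theorem is proved by Caffarelli's method \cite{C1,C2}. One constructs centered sections of the potential, normalizes them by John's lemma, and proves a maximum principle of Alexandrov type. From it one derives an engulfing property, which is iterated to give quantitative strict convexity and then dualized. Other approaches are known for densities bounded away from zero. Andriyanova and Chen \cite{AC} gave a different proof of global H\"older continuity. Collins and Tong \cite{CT}, building on \cite{C1,JS}, reached every exponent below one for Dini continuous densities; see \cite{CFT} for later developments. For vanishing densities, the route through \cite{JS} is the simplest we know of.

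\medskip
This paper replaces that theory by two elementary lemmas about the duality gap $G(x,y)=\varphi(x)+\psi(y)-x\cdot y$ of the optimal potentials. The first says that
\begin{equation}\label{eq:intro}
G(x_1,y_0)\le C\,G(x_0,y_1)
\end{equation}
whenever $x_0$ is sent to $y_0$ and $x_1$ to $y_1$. We place translates of one convex set at equal spacing in the direction $x_1-x_0$. All of them are transported into the same set, and each carries a fixed fraction of its mass. Two of them must therefore meet, and this gives \eqref{eq:intro}. The second lemma integrates \eqref{eq:intro} along segments to obtain H\"older continuity. Neither lemma distinguishes boundary points from interior points, and neither uses centered sections, affine normalization or the Monge--Amp\`ere equation.

Several ingredients have earlier sources. Inequality \eqref{eq:intro} is a form of the engulfing property, and it follows from the existing theory \cite[Corollary~3.8]{JS}; our contribution is its direct proof. Disjoint subsets of a cone are counted, after normalization, in \cite[Lemma~3.2]{JS}. A two-point version of the convexity inequality \eqref{eq:baryx} below appears in \cite[Proposition~2.6]{CT}. The passage from engulfing to a differential inequality along segments is due to Forzani and Maldonado \cite{FM}; see also \cite[Section~9]{FKM}. On the PDE side we keep the idea of \cite{LWXZ}, which combines Hopf's lemma with concavity of the distance to the boundary, and we include the proofs. Doubling for densities comparable to a power of that distance goes back to \cite[Lemma~2.6]{JS}.

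Section~\ref{sec:prelim} introduces the duality gap and the PDE settings. Section~\ref{sec:main} states the theorem, Section~\ref{sec:proof} proves it, and Section~\ref{sec:conclusion} contains closing comments.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X,Y\subset\R^d$ are nonempty, bounded, open and convex, and $\mu,\nu$ are absolutely continuous probability measures with supports $\Xb,\Yb$. Except in Section~\ref{sec:general}, $\mu$ is uniform.

\subsection{Transport formulation and the duality gap}

By Brenier's theorem \cite{B}, the optimal map $\T$ from $\mu$ to $\nu$ for the cost $|x-y|^2$ equals $\nabla\Phi$ $\mu$-almost everywhere, for a convex function $\Phi\colon X\to\R$. Put
\[
\psi(y)=\sup_{x\in X}\bigl(x\cdot y-\Phi(x)\bigr),\qquad
\varphi(x)=\max_{y\in\Yb}\bigl(x\cdot y-\psi(y)\bigr).
\]
These functions are finite, convex and Lipschitz, because $X$ and $Y$ are bounded. The \emph{duality gap}
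\[
G(x,y)=\varphi(x)+\psi(y)-x\cdot y,\qquad (x,y)\in\Xb\times\Yb,
\]
is therefore nonnegative, Lipschitz, and convex in each variable. Let $\Gamma$ be its zero set, and call $x$ and $y$ \emph{partners} if $(x,y)\in\Gamma$. By the definition of $\varphi$, every $x\in\Xb$ has a partner. We shall use three properties of $G$.

\paragraph{Mass balance}
For $\mu$-almost every $x$ we have $\varphi(x)\le\Phi(x)=x\cdot\T(x)-\psi(\T(x))$, so $\T(x)$ is a partner of $x$. Let $E\subset\Xb$ and $F\subset\Yb$ be Borel sets. Since $\nu(F)=\mu(\T^{-1}(F))$, we have $\mu(E)\le\nu(F)$ if all partners of points of $E$ lie in $F$. Likewise $\nu(F)\le\mu(E)$ if all partners of points of $F$ lie in $E$.

\paragraph{Four-point identity}
Expanding the definition gives
\begin{equation}\label{eq:four}
\begin{aligned}
(x-x')\cdot(y'-y)&=G(x,y)+G(x',y')-G(x,y')-G(x',y)\\
&\le G(x,y)+G(x',y').
\end{aligned}
\end{equation}
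In particular, for $(x_0,y_0),(x_1,y_1)\in\Gamma$,
\begin{equation}\label{eq:pair}
(x_1-x_0)\cdot(y_1-y_0)=G(x_1,y_0)+G(x_0,y_1).
\end{equation}

\paragraph{Convex combinations}
Let $(x,y)\in\Gamma$ and $(x',y')\in\Xb\times\Yb$. For convex combinations of points $y_i\in\Yb$ or $x_i\in\Xb$,
\begin{align}
y=\sum\lambda_iy_i\quad&\Longrightarrow\quad \sum\lambda_iG(x,y_i)\le\sum\lambda_iG(x',y_i),\label{eq:baryy}\\
x=\sum\lambda_ix_i\quad&\Longrightarrow\quad \sum\lambda_iG(x_i,y)\le\sum\lambda_iG(x_i,y').\label{eq:baryx}
\end{align}
Indeed, $\sum\lambda_iG(\cdot,y_i)$ differs by a constant from $G(\cdot,y)$, which is minimal at $x$. The second implication is symmetric.

\subsection{Bounded-domain elliptic and parabolic settings}\label{sec:bounded}

The hypotheses are those of \cite{LWXZ}. Here $Y$ is of class $C^{2,\alpha}$, with outer unit normal $n$, and
\[
\mathcal Lu=-\sum_{i,j}a^{ij}\partial_{ij}u+\sum_ib^i\partial_iu+cu
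\]
is uniformly elliptic, with coefficients in $C^{\alpha}(\Yb)$ and $c\ge0$. The two problems are
\begin{align}
\mathcal Lu&=g\ \text{ in }Y, & u&=h\ \text{ on }\partial Y,\label{eq:ell}\\
\partial_tu+\mathcal Lu&=g\ \text{ in }Y\times(0,T), & u&=h\ \text{ on the parabolic boundary}.\label{eq:par}
\end{align}
We write $v=u$ for \eqref{eq:ell} and $v=u(\cdot,T)$ for \eqref{eq:par}. The target $\nu$ is the normalization of $v\,dy$.

\begin{assumption}\label{ass}
The data $g,h$ are nonnegative and not both zero. For \eqref{eq:ell}, $g\in C^\alpha$ and $h\in C^{2,\alpha}$. For \eqref{eq:par}, $g\in C^{\alpha,\alpha/2}$ and $h\in C^{2+\alpha,1+\alpha/2}$, with the usual compatibility conditions. On $\partial Y$, either $v>0$ everywhere or $v\equiv0$.
\end{assumption}

We use the following classical facts; see \cite[Chapters~3 and~6]{GT} and \cite[Chapters~II and~V]{L}. Each problem has a solution $u\ge0$, of class $C^{2,\alpha}$, respectively $C^{2+\alpha,1+\alpha/2}$, up to the boundary. Next, let $u\ge0$ be a classical supersolution of a uniformly elliptic equation in a domain $\Omega$, or of a uniformly parabolic equation in $\Omega\times(t_0,t_1]$, with bounded coefficients.
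\begin{itemize}
\item \emph{Strong maximum principle.} If $u$ vanishes at a point $y\in\Omega$, respectively at $(y,t_1)$, then $u\equiv0$.
\item \emph{Hopf's lemma.} Suppose that $u>0$, that $\Omega$ is $C^2$, and that $u$ and $\nabla u$ extend continuously to the boundary. If $u$ vanishes at a point $y\in\partial\Omega$, respectively at $(y,t_1)$, then $\partial_nu<0$ there.
\end{itemize}
Since $u\ge0$, these two statements need no sign condition on the zeroth-order coefficient: it can be replaced by its positive part.

\subsection{Fokker--Planck on the torus}\label{sec:torus}

Let $\kappa>0$ and the vector field $b$ be smooth on $\R^d/(L\mathbb Z)^d$, and consider
\begin{equation}\label{eq:FP}
\partial_tu=\Delta(\kappa u)-\nabla\cdot(bu)
\end{equation}
with a probability density as initial value. For $t>0$ the solution is smooth and nonnegative, with total mass one. Let $v=u(\cdot,T)$ for some $T>0$. This includes the invariant density, which is a stationary solution. As in \cite{LWXZ}, $\nu$ is the normalization of $v\,dy$ on the cube $Y=(0,L)^d$, and the cost is Euclidean.

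\section{Main Results}\label{sec:main}

A measure $\eta$ is \emph{doubling} if there is a constant $C$ such that $\eta(\mathcal E)\le C\eta(\frac12\mathcal E)$ for every ellipsoid $\mathcal E$ centered in its support, where $\frac12\mathcal E$ is the concentric ellipsoid of half the size. This implies the condition in \cite{LWXZ}, which tests only ellipsoids contained in the domain.

\begin{theorem}[Regularity for PDE-induced targets]\label{thm:main}
Let $X,Y\subset\R^d$ be bounded, open and convex, let $\mu$ be uniform on $X$, and let $\nu$ be any target measure from Section~\ref{sec:bounded} or~\ref{sec:torus}. Then $\nu$ is doubling, and the optimal map $\T$ from $\mu$ to $\nu$ has a representative in $C^\beta(\Xb)$ with $\beta=4^{-2d-3}$.
\end{theorem}

This contains \cite[Theorem~3.1]{LWXZ}, where the exponent may also depend on the doubling constants and the domains. The H\"older seminorm does depend on the data.

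\begin{remark}
The boundary alternative in Assumption~\ref{ass}, also imposed in \cite{LWXZ}, is needed for doubling. Suppose that $Y\subset\R^2$ has a flat side with a segment $I$ in its relative interior, and that $h$ in \eqref{eq:ell} vanishes on the middle half of $I$ but not on all of $I$. Then $\nu(\frac12\mathcal E)/\nu(\mathcal E)\to0$ for ellipses $\mathcal E\subset Y$ collapsing onto $I$.
\end{remark}

\section{Proof of Main Results}\label{sec:proof}

We first show that the targets are doubling, and then prove the two lemmas on the duality gap.

\subsection{Doubling of the target measures}

We use doubling in the following form, for a compact convex set $S\subset\Yb$ and a constant $A\ge1$:
\begin{equation}\label{eq:D}
\nu(S)\le A\,\nu\bigl(\tfrac34z+\tfrac14S\bigr)\qquad\text{for every }z\in S.
\end{equation}

\begin{lemma}[Structure of the density]\label{lem:density}
In each PDE setting $v=qw$ on $\Yb$, where $q$ is continuous and positive and $w$ is concave and nonnegative. Consequently, every nonempty compact convex set $S\subset\Yb$ satisfies \eqref{eq:D} with $A=4^{d+1}\max_Sq/\min_Sq$.
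\end{lemma}

\begin{proof}
\emph{Elliptic and parabolic cases.} Since $u\not\equiv0$, the strong maximum principle gives $u>0$ in $Y$, respectively in $Y\times(t_0,T]$ for some $t_0<T$. If $v>0$ on $\partial Y$, take $q=v$ and $w=1$.

If $v=0$ on $\partial Y$, take $w=\operatorname{dist}(\cdot,\partial Y)$. On $\Yb$ this is the infimum of the distances to the supporting hyperplanes, so it is concave. For $y\in Y$, let $y^*$ be a nearest boundary point. Then $y=y^*-w(y)n(y^*)$, and the mean value theorem gives
\[
v(y)/w(y)=-\nabla v(\xi)\cdot n(y^*)\qquad\text{for some }\xi\in[y^*,y].
\]
Thus $q=v/w$ extends continuously to $\Yb$, with boundary values $-\partial_nv$. These are positive by Hopf's lemma.

\emph{Torus case.} Lift \eqref{eq:FP} to $\R^d$. If $v$ had a zero, the strong maximum principle would force $v\equiv0$, whereas $v$ has mass one. So we may take $q=v$ and $w=1$.

Finally, for $y,z\in S$ the point $\frac34z+\frac14y$ lies in $S$, and $w(\frac34z+\frac14y)\ge\frac14w(y)$. Hence
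\[
\int_{\frac34z+\frac14S}v=4^{-d}\int_Sv\bigl(\tfrac34z+\tfrac14y\bigr)\,dy
\ge4^{-d-1}\,\frac{\min_Sq}{\max_Sq}\int_Sv.\qedhere
\]
\end{proof}

\subsection{Regularity of transport maps}

The next lemma is the main step.

\begin{lemma}[Pigeonhole estimate]\label{lem:key}
Let $(x_0,y_0),(x_1,y_1)\in\Gamma$ and $\varepsilon>G(x_0,y_1)$. If the compact convex set
\[
S=\{y\in\Yb:\ G(x_0,y)\le3\varepsilon\}
\]
satisfies \eqref{eq:D}, then $G(x_1,y_0)\le8\cdot4^dA\,\varepsilon$.
\end{lemma}

\begin{proof}
The set $S$ contains $y_1$ and a neighborhood of $y_0$ in $\Yb$. In particular $\nu(S)>0$. Define the compact convex set
\[
K=\{x\in\Xb:\ G(x,y_0)+G(x,y_1)\le4\varepsilon\}.
\]

\emph{Step 1: $\mu(K)\ge\nu(S)/A$.} Let $y'\in S$, and let $x$ be a partner of $\frac12y_0+\frac14y_1+\frac14y'$. By \eqref{eq:baryy} with $x'=x_0$,
\[
2G(x,y_0)+G(x,y_1)+G(x,y')\le G(x_0,y_1)+G(x_0,y')\le4\varepsilon,
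\]
so $x\in K$. The claim follows from mass balance and \eqref{eq:D} with $z=\frac23y_0+\frac13y_1$.

\emph{Step 2: points that are sent into $S$.} Let $x=\lambda x_0+\lambda'x_1+tk$ be a convex combination with $k\in K$, $\lambda\ge\frac12$ and $t\le\frac14$, and let $y$ be a partner of $x$. By \eqref{eq:baryx} with $y'=y_1$, after dropping two nonnegative terms on the left,
\[
\lambda G(x_0,y)\le\lambda G(x_0,y_1)+tG(k,y_1)\le\lambda\varepsilon+\varepsilon\le3\lambda\varepsilon.
\]
Thus $y\in S$.

\emph{Step 3: two translates meet.} Let $N=\lfloor4^dA\rfloor$, and consider the $N+1$ sets
\[
K_s=\bigl(\tfrac34-s\bigr)x_0+sx_1+\tfrac14K\subset\Xb,\qquad s=0,\tfrac1{4N},\tfrac2{4N},\dots,\tfrac14.
\]
By Step~1, each has mass $\mu(K_s)=4^{-d}\mu(K)>\nu(S)/(N+1)$. By Step~2 and mass balance, their union has mass at most $\nu(S)$. Hence $K_s$ meets $K_{s'}$ for some $s>s'$. This means that $4(s-s')(x_1-x_0)=k-k'$ with $k,k'\in K$. By \eqref{eq:four},
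\[
4(s-s')\,(x_1-x_0)\cdot(y_1-y_0)\le G(k,y_0)+G(k',y_1)\le8\varepsilon.
\]
Since $4(s-s')\ge1/N$, identity \eqref{eq:pair} gives $G(x_1,y_0)\le8N\varepsilon$.
\end{proof}

We now turn such an estimate into a modulus of continuity.

\begin{lemma}[Integration along segments]\label{lem:holder}
Let $U\subset\Xb$ be convex with nonempty interior, and let $\beta>0$. Suppose that
\begin{equation}\label{eq:sym}
\beta\,G(x_1,y_0)\le G(x_0,y_1)
\end{equation}
for all $(x_0,y_0),(x_1,y_1)\in\Gamma$ with $x_0,x_1\in U$. Then there is a constant $C$ such that $|y_1-y_0|\le C|x_1-x_0|^\beta$ for all such pairs.
\end{lemma}

\begin{proof}
Let $(x_0,y_0)\in\Gamma$ and $x_0,p\in U$. For $t\in[0,1]$ put $\xi_t=(1-t)x_0+tp$, choose a partner $\eta_t$ of $\xi_t$, and set $f(t)=G(\xi_t,y_0)$. The function
\[
s\longmapsto G(\xi_s,\eta_t)=f(s)-s\,(p-x_0)\cdot(\eta_t-y_0)+\text{const}
\]
is minimal at $s=t$. So at every $t\in(0,1)$ where $f$ is differentiable, \eqref{eq:pair} and \eqref{eq:sym} give
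\[
tf'(t)=(\xi_t-x_0)\cdot(\eta_t-y_0)=f(t)+G(x_0,\eta_t)\ge(1+\beta)f(t).
\]
As $f$ is Lipschitz, $t^{-1-\beta}f(t)$ is nondecreasing on $(0,1]$. With $M=\max G$, we obtain
\begin{equation}\label{eq:decay}
G\bigl((1-t)x_0+tp,\,y_0\bigr)\le Mt^{1+\beta}.
\end{equation}

Fix a closed ball in $U$, with center $z$ and radius $\rho$. Since $Y$ is bounded, it suffices to treat pairs with $|x_1-x_0|\le\rho$ and $y_1\ne y_0$. Let $e=(y_1-y_0)/|y_1-y_0|$. For $t\in(0,1]$ with $t\rho\ge|x_1-x_0|$, put
\[
p_0=(1-t)x_0+t(z+\rho e),\qquad p_1=(1-t)x_1+t(z-\rho e).
\]
Then $(p_0-p_1)\cdot e\ge2t\rho-|x_1-x_0|\ge t\rho$. By \eqref{eq:four}, and by \eqref{eq:decay} applied to each pair,
\[
t\rho\,|y_1-y_0|\le(p_0-p_1)\cdot(y_1-y_0)\le G(p_0,y_0)+G(p_1,y_1)\le2Mt^{1+\beta}.
\]
Divide by $t\rho$ and take the infimum over the admissible $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:density}, every compact convex $S\subset\Yb$ satisfies \eqref{eq:D} with the same constant $A=4^{d+1}\max_{\Yb}q/\min_{\Yb}q$. If $\mathcal E$ is an ellipsoid with center $z\in\Yb$ and $S=\overline{\mathcal E}\cap\Yb$, then $\frac34z+\frac14S\subset\frac12\mathcal E$. Hence $\nu$ is doubling.

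Letting $\varepsilon\downarrow G(x_0,y_1)$ in Lemma~\ref{lem:key} gives \eqref{eq:sym} on $U=\Xb$ with $\beta=(8\cdot4^dA)^{-1}$. By Lemma~\ref{lem:holder}, $\Gamma$ is the graph of a H\"older continuous map on $\Xb$. This map agrees with $\T$ almost everywhere, and we take it as our representative.

It remains to remove $q$ from the exponent. Choose $r>0$ so that $q(y)\le2q(y')$ whenever $|y-y'|\le2r$. On the compact set where $|y-\T(x)|\ge r$ the function $G$ is positive, so it exceeds $3\varepsilon_0$ for some $\varepsilon_0>0$. For $\varepsilon\le\varepsilon_0$, the set $S$ in Lemma~\ref{lem:key} therefore lies within distance $r$ of $y_0$. By Lemma~\ref{lem:density}, it satisfies \eqref{eq:D} with $A=2\cdot4^{d+1}$. By \eqref{eq:pair}, $G(x_0,y_1)<\varepsilon_0$ whenever $|x_1-x_0|<\varepsilon_0/\operatorname{diam}Y$. For such pairs Lemma~\ref{lem:key} gives \eqref{eq:sym} with
\[
\beta=\bigl(8\cdot4^d\cdot2\cdot4^{d+1}\bigr)^{-1}=4^{-2d-3}.
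\]
Apply Lemma~\ref{lem:holder} to the intersections of $\Xb$ with small balls centered in $\Xb$. It shows that $\T$ is locally $\beta$-H\"older on the compact set $\Xb$, and so $\T\in C^\beta(\Xb)$.
\end{proof}

\subsection{General doubling measures}\label{sec:general}

The proof of Theorem~\ref{thm:main} is complete. We add that, with cones in place of translates, the same argument recovers the general result of \cite{JS} quoted in \cite{LWXZ}. John's lemma enters only to convert doubling on ellipsoids into \eqref{eq:D}.

\begin{proposition}[Arbitrary doubling source and target]
Let $\mu,\nu$ be absolutely continuous probability measures with supports $\Xb,\Yb$, both doubling with constant $C$. Then $\T$ has a representative in $C^\beta(\Xb)$, where $\beta>0$ depends only on $d$ and $C$.
\end{proposition}

\begin{proof}
Let $S\subset\Yb$ be compact and convex with nonempty interior, let $z\in S$, and put $S'=\frac34z+\frac14S$. John's lemma \cite{J} gives a closed ellipsoid with $\mathcal E\subset S'\subset d\mathcal E$. Since $z\in S'$, we have $S=4S'-3z\subset7d\mathcal E$. Hence \eqref{eq:D} holds with $A=C^{\lceil\log_2(7d)\rceil}$. It holds trivially when $S$ has empty interior. The same applies to $\mu$.

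In the proof of Lemma~\ref{lem:key}, keep Steps~1 and~2. In Step~3, put $\xi_s=(1-s)x_0+sx_1$ and use the sets
\[
K_s=\tfrac34\xi_s+\tfrac14\operatorname{conv}\bigl(K\cup\{\xi_s\}\bigr)
=\bigl\{(1-t)\xi_s+tk:\ k\in K,\ 0\le t\le\tfrac14\bigr\}
\]
for $s=3^{-j}$, $1\le j\le\lfloor A^2\rfloor+1$. Each has mass at least $\mu(K)/A\ge\nu(S)/A^2$, and Step~2 applies to all its points. So $K_s$ meets $K_{s'}$ for some $s\ge3^{-A^2}$ and $s'\le s/3$.

Let $H=G(x_1,y_0)$. The affine function $G(\cdot,y_0)-G(\cdot,y_1)$ lies in $[-\varepsilon,0]$ at $x_0$, equals $H$ at $x_1$, and has modulus at most $4\varepsilon$ on $K$. Its values on $K_s$ thus lie in $[\frac34sH-2\varepsilon,\ sH+\varepsilon]$. At a common point of $K_s$ and $K_{s'}$ we find $\frac34sH-2\varepsilon\le\frac13sH+\varepsilon$, whence $H\le8\cdot3^{A^2}\varepsilon$. Let $\varepsilon\downarrow G(x_0,y_1)$ and apply Lemma~\ref{lem:holder}, whose proof does not involve the measures.
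\end{proof}

\section{Conclusion}\label{sec:conclusion}

The H\"older regularity of optimal maps onto PDE-induced measures follows from the factorization in Lemma~\ref{lem:density}, the count in Lemma~\ref{lem:key}, and the integration in Lemma~\ref{lem:holder}. The excess-risk analysis of \cite{LWXZ} uses the regularity theorem only through the H\"older continuity of $\T$, so it can be run with the exponent of Theorem~\ref{thm:main}. We have not tried to optimize that exponent, and the argument does not determine its best value.

\end{document}
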